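# Sparsity thresholds for the Moore–Penrose inverse of a large dimensional sample covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf S_n$ and $\tilde{\mathbf S}_n$ be the non-centered and the centered sample covariance matrix of $n$ observations $\mathbf\Sigma_n^{1/2}\mathbf x_j$ in dimension $p$, where $p/n\to c\in(1,\infty)$. Bodnar, Dette and Parolya showed that linear spectral statistics of the two Moore–Penrose inverses have the same first-order limit and the same asymptotic variance, and differ by a constant. We determine how sparse the data may be before each of these conclusions fails for the traces of powers.

In our model $\mathbf\Sigma_n$ is well conditioned and the entries of $\mathbf x_j$ are i.i.d. and symmetric. They are bounded integers up to a common factor, and on average $d$ of them are nonzero, with $d\to\infty$ and $d=o(p)$. For $\operatorname{tr}(\mathbf S_n^+)^m$ the Marchenko–Pastur limit and a central limit theorem hold however slowly $d$ grows. For $\operatorname{tr}(\tilde{\mathbf S}_n^+)^m$ the constant shift persists if and only if $d-\log n\to\infty$. The first-order limit fails for $d$ between $\frac1m\log n$ and $\log n$, and the asymptotic variance changes for $d$ between about $\frac2{2m+1}\log n$ and $\log n$. Both are restored for still sparser data. All endpoints are located up to bounded terms.

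*AMS subject classifications:* 60B20, 60F05, 62H10.
*Keywords:* centering, CLT, Moore–Penrose inverse, sparse random matrices.

## 1 Introduction

When variables outnumber observations, tests and precision matrix estimators are often built from the Moore–Penrose inverse of the sample covariance matrix [see, e.g., Srivastava (2007)]. The traces of its powers are of particular interest, because shrinkage intensities are estimated from them [see Bodnar and Parolya (2024)]. Data of this shape are frequently sparse as well, with only a few of many possible features or factors active in each observation.

For entries with a fixed law and $4+\delta$ moments, Bodnar, Dette and Parolya (2016) obtained the limiting spectral distribution and a central limit theorem (CLT) for linear spectral statistics of $\mathbf S_n^+$ and $\tilde{\mathbf S}_n^+$. They found that subtracting the sample mean $\bar{\mathbf y}$ only adds an explicit constant to these statistics. Comparisons of this kind for the covariance matrices themselves are due to Pan (2014) and Zheng, Bai and Yao (2015). The argument for the pseudoinverse needs linearly independent observations, which force $1-\bar{\mathbf y}'\mathbf S_n^+\bar{\mathbf y}=0$.

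Suppose now that an observation has on average $d$ active factors. Lower bounds for the smallest singular value of such data matrices were proved by Götze and Tikhomirov (2022) when $d$ exceeds a power of $\log n$, and by Dumitriu and Zhu (2024) for $d\ge C\log n$. Dumitriu, Wang, Wang and Zhu (2025) study the outliers that emerge for $d\asymp\log n$. Wang, Pan and Jiang (2026) prove CLTs for sparse Gram matrices when $d$ grows like a power of $n$. For graphs and regular test functions, Shcherbina and Tirozzi (2012) obtained Gaussian fluctuations of order $\sqrt{n/d}$.

Below $d=\log n$ the data matrix loses full rank. Its rank is well understood [see Costello and Vu (2010), Coja-Oghlan et al. (2019)]. The pseudoinverse, however, depends on the sizes of the smallest *nonzero* singular values, and we know of no limit theorem for its trace moments in this range.

The purpose of this paper is to find the exact range of $d$ in which the comparison of Bodnar, Dette and Parolya remains true. We assume symmetric, bounded integer values, a well conditioned $\mathbf\Sigma_n$, and $1\ll d\ll p$. The statistic $\operatorname{tr}(\mathbf S_n^+)^m$ turns out to have no threshold in this range. For the centered statistic, each property in the table holds **if and only if** the distance from $d$ to the corresponding interval tends to infinity.

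| Property of $\operatorname{tr}(\tilde{\mathbf S}_n^+)^m$ | Interval |
|---|---|
| differs from $\operatorname{tr}(\mathbf S_n^+)^m$ by the same constant as for dense data | $[0,\ \log n]$ |
| obeys the same CLT as $\operatorname{tr}(\mathbf S_n^+)^m$ | $\big[\frac{\log n-\log\log n}{2m},\ \log n\big]$ |
| obeys that CLT after a change of centering | $\big[\frac{2\log n-\log\log n}{2m+1},\ \log n\big]$ |
| has the Marchenko–Pastur limit | $\big[\frac{\log n}{m},\ \log n\big]$ |

The mechanism is as follows. If $N\ge1$ observations vanish, then $1-\bar{\mathbf y}'\mathbf S_n^+\bar{\mathbf y}$ is close to $N/n$ instead of zero. Centering then adds to the pseudoinverse a rank one term of size $n/N$. For instance, a single empty observation asymptotically doubles the trace.

Section 2 states the main estimate, a bound on all moments of $\mathbf S_n^+$, and derives the Marchenko–Pastur law for unbounded test functions. Section 3 treats the fluctuations, first without and then with centering. The main estimate is proved in Section 4. Its proof combines three known ideas: the nonbacktracking method of Benaych-Georges, Bordenave and Knowles (2020) in the bipartite form of Dumitriu and Zhu (2024), the pruning of a random graph to a core as in Alon and Kahale (1997), and the integrality argument of Lück (1994).

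## 2 Preliminaries and the Marchenko–Pastur law

The following assumptions and notation are used in all sections.

- **(A1)** The $p\times n$ matrix $\mathbf Z$ has i.i.d. entries. Each is zero with probability $1-d/p$ and is otherwise a copy of $\xi$, which has a fixed symmetric law on $\{\pm1,\dots,\pm L\}$. We put $\mathbf X=\mathbf Z/(\mathbb EZ_{11}^2)^{1/2}$.
- **(A2)** $p/n\to c\in(1,\infty)$, $d=d(n)\to\infty$ and $d/p\to0$.
- **(A3)** The spectrum of the nonrandom covariance matrix $\mathbf\Sigma=\mathbf\Sigma_n$ lies in a fixed compact subset of $(0,\infty)$, and $F^{\mathbf\Sigma}\to H$ weakly. Here $F^{\mathbf A}$ is the empirical distribution of the eigenvalues $\lambda_1(\mathbf A)\ge\lambda_2(\mathbf A)\ge\dots$.
- The observations $\mathbf y_j$ are the columns of $\mathbf Y=\mathbf\Sigma^{1/2}\mathbf X$, and $N$ is the number of those equal to zero. Dropping the index $n$, we write for a fixed integer $m\ge1$
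$$\mathbf S=\tfrac1n\mathbf Y\mathbf Y',\quad \tilde{\mathbf S}=\mathbf S-\bar{\mathbf y}\bar{\mathbf y}',\quad \mathbf W=\tfrac1n\mathbf Y'\mathbf Y,\quad T_m=\operatorname{tr}(\mathbf S^+)^m,\quad \tilde T_m=\operatorname{tr}(\tilde{\mathbf S}^+)^m .$$
- Constants $C$ do not depend on $n$, and inequalities are meant for large $n$. A sequence is *negligible* if it is $O(n^{-r})$ for every $r$. We write $\mathbb E[U;\mathcal A]$ for $\mathbb E[U1_{\mathcal A}]$.
- The Efron–Stein inequality is used in the form $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$, where $F_j$ is any function of the columns other than the $j$th.

The entries of $\mathbf X$ have mean zero and variance one, with $X_{11}^2\le Cn/d$ and $\nu_n:=\mathbb EX_{11}^4\asymp n/d$. Let $\mathbf x$ be a column of $\mathbf X$ and let $\mathbf B$ be symmetric and nonrandom. Lemma B.26 of Bai and Silverstein (2010) bounds $\mathbb E|\mathbf x'\mathbf B\mathbf x-\operatorname{tr}\mathbf B|^{2r}$ by $C\{(\nu_n\operatorname{tr}\mathbf B^2)^r+\mathbb EX_{11}^{4r}\operatorname{tr}\mathbf B^{2r}\}$. Hence, for integers $r\ge1$,
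$$\mathbb E\big|\tfrac1n(\mathbf x'\mathbf B\mathbf x-\operatorname{tr}\mathbf B)\big|^{2r}\le Cd^{-r}\,\tfrac1n\operatorname{tr}\mathbf B^{2r}.\tag{2.1}$$

By Theorem 1.1 of Bai and Zhou (2008), the Marchenko–Pastur theorem holds for independent columns under (A3) whenever the left side of (2.1), with $r=1$, tends to zero for all $\mathbf B$ of bounded norm. Thus $F^{\mathbf W}$ converges weakly in probability to the same law $\underline F$ as for Gaussian data. The function $v(s)=\int(\lambda+s)^{-1}d\underline F(\lambda)$ satisfies
$$\frac1{v(s)}=s+c\int\frac{t\,dH(t)}{1+tv(s)}.\tag{2.2}$$
Since $c>1$ and (A3) holds, $\underline F$ has compact support in $(0,\infty)$. So $v$ is analytic at zero, with
$$v(s)=\mu_1-\mu_2s+\mu_3s^2-\dots,\qquad \mu_k=\int\lambda^{-k}d\underline F(\lambda).$$
Let $P$ be the mixture, with weights $1-c^{-1}$ and $c^{-1}$, of the point mass at zero and the image of $\underline F$ under $\lambda\mapsto1/\lambda$. This is the limit found by Bodnar, Dette and Parolya (2016).

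The next proposition is proved in Section 4.1.

**Proposition 2.1.** *Assume (A1)–(A3) and let $\Omega=\{\lambda_1(\mathbf S^+)\le n\}$.*

*(i) $\mathbb P(\Omega^c)$ is negligible, and $\mathbb E[T_m;\Omega]\le C_mn$ for every $m$.*

*(ii) The probability that $\mathbf y_1$ is nonzero and lies in the span of $\mathbf y_2,\dots,\mathbf y_n$ is at most $Cd^4e^{-3d/2}$ plus a negligible term.*

**Theorem 2.1.** *Assume (A1)–(A3). For every continuous function $g$ on $[0,\infty)$ of polynomial growth,*
$$\int g\,dF^{\mathbf S^+}\to\int g\,dP\quad\text{in probability.}$$
*In particular $T_m/n\to\mu_m$. Moreover, $\lambda_1(\mathbf S^+)=O_P(n^\epsilon)$ for every $\epsilon>0$.*

**Proof.** The spectrum of $\mathbf S^+$ consists of $p-n$ zeros and the images of the eigenvalues of $\mathbf W$ under $\lambda\mapsto\lambda^{-1}1\{\lambda>0\}$. This map is continuous $\underline F$-almost everywhere, so the claim holds for bounded $g$. If $|g(x)|\le C(1+x^m)$, the integral of $|g|$ over $(R,\infty)$ is at most $CT_{m+1}/(pR)$ for $R\ge1$. Since $T_{m+1}=O_P(n)$ by Proposition 2.1, truncation gives the general case. Finally, $\lambda_1(\mathbf S^+)\le T_m^{1/m}$ for every $m$. $\square$

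**Remark 1.** Neither $d\to\infty$ nor the restriction on the values of $\xi$ can simply be omitted.

(a) If $d$ stays bounded, a positive fraction of the observations vanish. The atom of $F^{\mathbf S^+}$ at zero is then too large for convergence to $P$.

(b) If $\xi$ is uniform on $[-1,1]$, (A2) and (A3) hold, and $d\le b\log n$ with $b<1-\frac1{2m}$, then $T_m/n\to\infty$ in probability. This is shown in Section 4.3.

## 3 CLT for linear spectral statistics

For $f$ analytic at zero put $\mathcal D_m[f]=(-1)^{m-1}f^{(m)}(0)/(m-1)!$. For $a_0>0$ define
$$\Phi(a_0,\dots,a_m)=\mathcal D_m\big[\log(a_0+a_1s+\dots+a_ms^m)\big].$$
Expanding the logarithm shows that $\Phi$ is a polynomial of degree $m$ in the ratios $a_k/a_0$. Its only term of degree $m$ is $(a_1/a_0)^m$.

Deleting an observation and centering the sample are both compressions of $\mathbf W$. The following identity treats them together, without any condition on the rank.

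**Lemma 3.1.** *Let $\mathbf A$ be positive semidefinite, $\mathbf u$ a unit vector and $\mathbf A_{\mathbf u}$ the compression of $\mathbf A$ to $\mathbf u^\perp$. Put $f(s)=\mathbf u'(\mathbf A+s\mathbf I)^{-1}\mathbf u$ if $\mathbf u\perp\ker\mathbf A$, and $f(s)=s\,\mathbf u'(\mathbf A+s\mathbf I)^{-1}\mathbf u$ otherwise. Then $f$ extends analytically to zero, $f(0)>0$, and*
$$\operatorname{tr}(\mathbf A_{\mathbf u}^+)^m-\operatorname{tr}(\mathbf A^+)^m=\mathcal D_m[\log f].$$

**Proof.** The first two claims follow from the spectral theorem. By Cramer's rule,
$$\mathbf u'(\mathbf A+s\mathbf I)^{-1}\mathbf u=\det(\mathbf A_{\mathbf u}+s\mathbf I)/\det(\mathbf A+s\mathbf I).$$
Also, $\det(\mathbf A+s\mathbf I)$ is a positive multiple of $s^{\dim\ker\mathbf A}\det(\mathbf I+s\mathbf A^+)$. Hence $f(s)/f(0)=\det(\mathbf I+s\mathbf A_{\mathbf u}^+)/\det(\mathbf I+s\mathbf A^+)$. It remains to note that $\mathcal D_m[\log\det(\mathbf I+s\mathbf A^+)]=\operatorname{tr}(\mathbf A^+)^m$. $\square$

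### 3.1 Linear spectral statistics of $\mathbf S_n^+$

Let $\kappa_i(s)=\sum_k\kappa_{ik}s^k$ be the $i$th diagonal entry of $\mathbf\Sigma(\mathbf I+v(s)\mathbf\Sigma)^{-1}$. These functions are analytic and uniformly bounded on a fixed disc around zero. By (2.2), on a possibly smaller disc,
$$s+\frac1n\sum_{i=1}^p\kappa_i(s)\to\frac1{v(s)}\quad\text{uniformly.}\tag{3.1}$$
Define
$$w_i=\mathcal D_m[v\kappa_i],\qquad U_j=\frac1n\sum_{i=1}^pw_i(X_{ij}^2-1),\qquad \sigma_n^2=\frac{\nu_n}n\sum_{i=1}^pw_i^2,\qquad M_m=\mathbb E[T_m;\Omega].$$
The $w_i$ are bounded, and (3.1) gives $n^{-1}\sum_iw_i\to\mathcal D_m[1-sv]=-m\mu_m\ne0$. Therefore $\sigma_n^2\asymp n/d$. For $\mathbf\Sigma=\mathbf I$ and $\xi=\pm1$ we have $\sigma_n^2\sim m^2\mu_m^2\,n/d$.

**Theorem 3.1.** *Under (A1)–(A3),*
$$T_m=M_m+\sum_{j=1}^nU_j+o_P(\sigma_n)\qquad\text{and}\qquad\frac{T_m-M_m}{\sigma_n}\overset{\mathcal D}\longrightarrow\mathcal N(0,1).$$

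For the proof let $\mathbf S_{(1)}=\mathbf S-\mathbf y_1\mathbf y_1'/n$, let $\mathbf Q$ be the projection onto its kernel, and put
$$\mathbf B_0=\mathbf\Sigma^{1/2}\mathbf Q\mathbf\Sigma^{1/2},\qquad \mathbf B_k=(-1)^{k-1}\mathbf\Sigma^{1/2}(\mathbf S_{(1)}^+)^k\mathbf\Sigma^{1/2}\quad(k\ge1).$$
Proposition 2.1, applied to $n-1$ observations, shows that the complement of $\Omega_{(1)}=\{\lambda_1(\mathbf S_{(1)}^+)\le n\}$ has negligible probability and that
$$\mathbb E[\operatorname{tr}\mathbf B_k^{2r};\Omega_{(1)}]\le Cn\quad\text{for all fixed }k,r.\tag{3.2}$$
We also need the following fact, which is proved in Section 4.2.

**Lemma 3.2.** *Under (A1)–(A3), $\ \mathbb E\big[\frac1n\sum_i((\mathbf B_k)_{ii}-\kappa_{ik})^2;\Omega_{(1)}\big]\to0$ for every $k\ge0$.*

**Proof of Theorem 3.1.** Let $\mathbf x$ be the first column of $\mathbf X$. The Schur complement formula gives, near $s=0$,
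$$\frac1{[(\mathbf W+s\mathbf I)^{-1}]_{11}}=s+\frac sn\mathbf y_1'(\mathbf S_{(1)}+s\mathbf I)^{-1}\mathbf y_1=\sum_ka_ks^k,\qquad a_k=1\{k=1\}+\frac{\mathbf x'\mathbf B_k\mathbf x}n.\tag{3.3}$$
Write $\mathbf a=(a_0,\dots,a_m)$ and $D=T_m-\operatorname{tr}(\mathbf S_{(1)}^+)^m$. By Lemma 3.1 there are two cases:

- If $a_0>0$, then $D=\Phi(\mathbf a)$ and $1/a_0=(\mathbf W^+)_{11}$.
- If $a_0=0$, then $D=\Phi(a_1,\dots,a_{m+1})$, where $a_1\ge1$.

Let $\mathbb E^*$ denote expectation restricted to $\Omega\cap\Omega_{(1)}$, and put $\bar a_k=1\{k=1\}+\operatorname{tr}\mathbf B_k/n$. By (2.1) and (3.2), for every $r$,
$$\mathbb E^*|\bar a_k|^{2r}\le C,\qquad\mathbb E^*|a_k-\bar a_k|^{2r}\le Cd^{-r}.\tag{3.4}$$
Jensen's inequality and exchangeability give $\mathbb E^*[((\mathbf W^+)_{11})^r]\le\mathbb E[T_r;\Omega]/n\le C$. Hence all moments of $D$ under $\mathbb E^*$ are bounded. Moreover $\bar a_0\ge\lambda_p(\mathbf\Sigma)(p-n)/n$ is bounded away from zero.

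Consider the remainder $D-\Phi(\bar{\mathbf a})-\nabla\Phi(\bar{\mathbf a})\cdot(\mathbf a-\bar{\mathbf a})$. On $\{a_0\ge\bar a_0/2\}$, Taylor's formula bounds it by $C(1+|\mathbf a|+|\bar{\mathbf a}|)^m|\mathbf a-\bar{\mathbf a}|^2$. The complementary event has $\mathbb E^*$-measure $O(d^{-4})$ by (3.4), and the remainder has bounded fourth moment. By the Cauchy–Schwarz inequality, its second moment under $\mathbb E^*$ is $O(d^{-2})$.

By Lemma 3.2 and (3.1), $\bar{\mathbf a}$ converges in probability to the vector $\mathbf a^*$ of Taylor coefficients of $1/v$. Together with (3.4), this yields $\mathbb E^*|\nabla\Phi(\bar{\mathbf a})-\nabla\Phi(\mathbf a^*)|^4\to0$. With $\mathbf B=\sum_{k\le m}\partial_k\Phi(\mathbf a^*)\mathbf B_k$ we obtain
$$\mathbb E^*\big|D-\Phi(\bar{\mathbf a})-\tfrac1n(\mathbf x'\mathbf B\mathbf x-\operatorname{tr}\mathbf B)\big|^2=o(1/d).$$
Differentiating the definition of $\Phi$ gives $\sum_{k\le m}\partial_k\Phi(\mathbf a^*)\kappa_{ik}=w_i$. So Lemma 3.2, (3.2) and $d=o(n)$ imply
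$$\mathbb E^*\big|\tfrac1n(\mathbf x'\mathbf B\mathbf x-\operatorname{tr}\mathbf B)-U_1\big|^2\le\frac1{n^2}\mathbb E\Big[\nu_n\sum_i(B_{ii}-w_i)^2+2\operatorname{tr}\mathbf B^2;\ \Omega_{(1)}\Big]=o(1/d).$$

Now apply the Efron–Stein inequality with
$$F=T_m1_\Omega-\sum_{j\ge1}U_j,\qquad F_1=\big(\operatorname{tr}(\mathbf S_{(1)}^+)^m+\Phi(\bar{\mathbf a})\big)1_{\Omega_{(1)}}-\sum_{j\ge2}U_j,$$
and with $F_j$ defined symmetrically. The difference $F-F_1$ equals $D-\Phi(\bar{\mathbf a})-U_1$ on $\Omega\cap\Omega_{(1)}$, and it is always bounded by a fixed power of $n$. Thus $\operatorname{Var}F=o(n/d)$, which proves the expansion.

The $U_j$ are i.i.d. and centered, with $n\operatorname{Var}U_1\sim\sigma_n^2$ and $\mathbb EU_1^4\le Cd^{-2}$ by (2.1). Lyapunov's theorem completes the proof. $\square$

### 3.2 Linear spectral statistics of $\tilde{\mathbf S}_n^+$

Put $\Delta_m=\tilde T_m-T_m$, and let $m_{\underline F}(z)=v(-z)$ be the Stieltjes transform of $\underline F$. The correction obtained by Bodnar, Dette and Parolya for $g(z)=z^m$ is
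$$\eta_m=-\frac1{2\pi\mathrm i}\oint\frac{z^m}{z^2}\frac{m_{\underline F}'(1/z)}{m_{\underline F}(1/z)}\,dz=\mathcal D_m[\log v].$$
The second equality follows by expanding the integrand at infinity. For example, $\eta_1=-\mu_2/\mu_1$. The next result shows that this correction applies exactly when no observation vanishes.

**Theorem 3.2.** *Under (A1)–(A3),*
$$\Delta_m=\begin{cases}\eta_m+o_P(1)&\text{on }\{N=0\},\\[2pt] (n\mu_1/N)^m\,(1+o_P(1))&\text{on }\{N\ge1\}.\end{cases}$$
*If in addition $\liminf d/\log n>0$, then on $\{N\ge1\}$*
$$\lambda_1(\tilde{\mathbf S}^+)=\frac{n\mu_1}N(1+o_P(1)),\qquad\lambda_2(\tilde{\mathbf S}^+)=O_P(n^\epsilon)\quad\text{for every }\epsilon>0.$$

**Proof.** Let $\mathbf u=\mathbf 1/\sqrt n$. Since $\tilde{\mathbf S}=\mathbf Y(\mathbf I-\mathbf u\mathbf u')\mathbf Y'/n$, the matrices $\tilde{\mathbf S}$ and $\mathbf W_{\mathbf u}$ have the same nonzero eigenvalues. Let $\mathbf K$ be the projection onto $\ker\mathbf W$, and put $b_0=\mathbf u'\mathbf K\mathbf u$ and $b_k=\mathbf u'(\mathbf W^+)^k\mathbf u$. Then $\mathbf u'(\mathbf W+s\mathbf I)^{-1}\mathbf u=b_0/s+b_1-b_2s+\dots$, and Lemma 3.1 gives
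$$\Delta_m=\begin{cases}\Phi(b_1,-b_2,\dots,(-1)^mb_{m+1})&\text{if }b_0=0,\\ \Phi(b_0,b_1,-b_2,\dots,(-1)^{m-1}b_m)&\text{if }b_0>0.\end{cases}\tag{3.5}$$

Write $\mathbf K=\mathbf K_0+\mathbf K_1$, where $\mathbf K_0$ projects onto the coordinates of the vanishing observations. Then $\mathbf K_1$ is a projection of rank $N_1=n-\operatorname{rank}\mathbf Y-N$.

The law of $\mathbf Y$ does not change when its columns are multiplied by independent random signs. Averaging over these signs gives
$$\mathbb E(\mathbf 1'\mathbf M\mathbf 1-\operatorname{tr}\mathbf M)^2\le2\,\mathbb E\operatorname{tr}\mathbf M^2\qquad\text{for }\mathbf M=(\mathbf W^+)^k1_\Omega\text{ and for }\mathbf M=\mathbf K_1.\tag{3.6}$$
By Proposition 2.1 and Theorems 2.1 and 3.1, it follows that
$$b_k=M_k/n+O_P(n^{-1/2}),\qquad M_k/n\to\mu_k\qquad(k\ge1).\tag{3.7}$$

Let $r_n$ be the expected number of nonzero observations that lie in the span of the others. Then $\mathbb EN_1\le r_n$. Deleting an observation lowers $N_1$ by one if the observation is of this kind, and leaves $N_1$ unchanged otherwise. So $\operatorname{Var}N_1\le r_n$ by the Efron–Stein inequality. By (3.6) and Proposition 2.1(ii),
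$$nb_0=N+\mathbb EN_1+O_P(\sqrt{r_n}),\qquad r_n=o(ne^{-d})+o(1).\tag{3.8}$$
The variable $N$ is binomial with success probability $\pi_0=(1-d/p)^p\le e^{-d}$, and $\pi_0\sim e^{-d}$ when $d=O(\log n)$.

Passing to subsequences, we may assume $d-\log n\to t\in[-\infty,\infty]$.

- If $t>-\infty$, then $N=O_P(1)$ and $r_n\to0$. So $nb_0=N$ with probability tending to one.
- If $t=-\infty$, then both $N$ and $nb_0$ equal $ne^{-d}(1+o_P(1))$.

In both cases $b_0\to0$ in probability. The first assertion now follows from (3.5), (3.7) and the form of the leading term of $\Phi$.

On $\{N\ge1\}$ we have $b_0>0$, so $\mathbf W$ and $\mathbf W_{\mathbf u}$ have equal rank. Cauchy interlacing gives $\lambda_i(\tilde{\mathbf S}^+)\ge\lambda_i(\mathbf S^+)\ge\lambda_{i+1}(\tilde{\mathbf S}^+)$, and hence
$$\Delta_1\le\lambda_1(\tilde{\mathbf S}^+)\le\Delta_1+\lambda_1(\mathbf S^+).$$
Since $N/n=O_P(e^{-d})$, the second assertion follows from Theorem 2.1. $\square$

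**Theorem 3.3.** *Assume (A1)–(A3).*

*(i) If $d-\log n\to\infty$, then $\Delta_m\to\eta_m$ in probability and $(\tilde T_m-M_m)/\sigma_n\overset{\mathcal D}\to\mathcal N(0,1)$.*

*(ii) If $d-\log n\to t\in\mathbb R$ and $N_\infty$ is Poisson with mean $e^{-t}$, then*
$$n^{-m}\tilde T_m\overset{\mathcal D}\longrightarrow\mu_1^m\big(1\{m=1\}+N_\infty^{-m}1\{N_\infty\ge1\}\big).$$

*(iii) If $d-\log n\to-\infty$, there are constants $h_n\sim(\mu_1e^d)^m$ such that*
$$\frac{\tilde T_m-M_m-h_n}{\sqrt{\sigma_n^2+\tau_n^2}}\overset{\mathcal D}\longrightarrow\mathcal N(0,1),\qquad\tau_n^2=m^2\mu_1^{2m}\,\frac{e^{(2m+1)d}}n.$$

**Proof.** In case (i), $\mathbb P(N=0)\to1$. In case (ii), $N$ converges in law to $N_\infty$. Both parts therefore follow from Theorems 2.1, 3.1 and 3.2.

For (iii), put $\epsilon_n=(n\pi_0)^{-1/2}\to0$, $\zeta=\epsilon_n(N-n\pi_0)$ and $\bar b_0=\pi_0+\mathbb EN_1/n\sim e^{-d}$. Since $n^{-1/2}=o(\epsilon_n)$, equations (3.7) and (3.8) give
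$$\frac{b_k}{b_0}=\frac{M_k}{n\bar b_0}\big(1-\epsilon_n\zeta+o_P(\epsilon_n)\big),\qquad1\le k\le m.$$
Let $h_n$ be the second line of (3.5) evaluated at $\bar b_0$ and $M_k/n$, so that $h_n\sim(\mu_1e^d)^m$. A monomial of degree $l<m$ in $\Phi$ contributes $O_P(e^{ld}\epsilon_n)=o_P(\tau_n)$ to $\Delta_m-h_n$. The leading monomial contributes $-\tau_n\zeta+o_P(\tau_n)$. By Theorem 3.1,
$$\tilde T_m-M_m-h_n=\sum_jU_j-\tau_n\zeta+o_P(\sigma_n+\tau_n).$$

The pair $(\sum_jU_j/\sigma_n,\zeta)$ is a sum of i.i.d. vectors satisfying Lyapunov's condition, and both variances tend to one. On $\{\mathbf y_1=0\}$ the variable $U_1$ is bounded, so the correlation of the two components is $O(\sqrt{d\pi_0})\to0$. The pair thus converges to two independent standard normal variables, which proves (iii). $\square$

We can now read off the thresholds. Say that $d$ *avoids* a sequence of intervals if its distance from them tends to infinity.

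**Corollary 3.1.** *Assume (A1)–(A3) and fix $m\ge1$.*

*(a) $\Delta_m\to\eta_m$ in probability if and only if $d-\log n\to\infty$.*

*(b) $(\tilde T_m-M_m)/\sigma_n\overset{\mathcal D}\to\mathcal N(0,1)$ if and only if $d$ avoids $\big[\frac{\log n-\log\log n}{2m},\log n\big]$.*

*(c) $(\tilde T_m-c_n)/\sigma_n\overset{\mathcal D}\to\mathcal N(0,1)$ for some constants $c_n$ if and only if $d$ avoids $\big[\frac{2\log n-\log\log n}{2m+1},\log n\big]$.*

*(d) $\tilde T_m/n\to\mu_m$ in probability if and only if $d$ avoids $\big[\frac{\log n}m,\log n\big]$.*

**Proof.** We may again assume $d-\log n\to t\in[-\infty,\infty]$. For $t=\infty$ all four properties hold by Theorems 2.1 and 3.3(i). For finite $t$ all four fail, because $n^{-m}\tilde T_m$ has a nondegenerate limit, whereas $n^{-m}T_m$ has a constant limit and $\sigma_n=o(n^m)$.

Let $t=-\infty$. Then $\Delta_m=(\mu_1e^d)^m(1+o_P(1))$. So the property in (a) fails, and the one in (d) holds exactly when $e^{md}=o(n)$. By Theorem 3.3(iii) and the convergence of types theorem:

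- The property in (c) is equivalent to $\tau_n=o(\sigma_n)$, that is, to $de^{(2m+1)d}=o(n^2)$.
- Since $\tau_n=o(h_n)$, the property in (b) is equivalent to $h_n=o(\sigma_n)$, that is, to $de^{2md}=o(n)$.

Each of these three conditions says that the corresponding left endpoint exceeds $d$ by an amount tending to infinity. $\square$

## 4 Appendix

### 4.1 Proof of Proposition 2.1

We remove a few atypical columns, show that the remaining matrix has a spectral gap, and then control the removed columns one cluster at a time.

Join row $i$ to column $j$, written $i\sim j$, if $Z_{ij}\ne0$. Let $\Gamma(K)$ be the set of rows adjacent to a set $K$ of columns. Two columns are *linked* if they share a row, and connectedness of a set of columns refers to this relation.

Put $\mathbf A=\mathbf X/\sqrt p$, so that $\mathbb EA_{ij}^2=1/p$ and $A_{ij}^2\le C_0/d$ for a constant $C_0$. Fix $\theta\in(c^{-1/2},1)$ and $\varepsilon>0$ with
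$$c^{-1}+\varepsilon<\theta<1-2\varepsilon .$$
Call row $i$ *light* if $\sum_jA_{ij}^2\le c^{-1}+\varepsilon$. Start with $J=\emptyset$. As long as some column $j\notin J$ satisfies
$$\sum_{i\text{ light},\ i\notin\Gamma(J)}A_{ij}^2<1-\varepsilon,\tag{4.1}$$
add the first such column to $J$.

From now on $J$ is the final set and $G$ is its complement. Let $\mathbf A^\circ$ be the submatrix of $\mathbf A$ formed by the columns in $G$ and the light rows outside $\Gamma(J)$. Its squared row norms are at most $c^{-1}+\varepsilon$, and its squared column norms $q_j$ are at least $1-\varepsilon$. The choice of these rows and columns depends only on the absolute values $|Z_{ij}|$.

**Step 1: the nonbacktracking spectral radius.** For a real symmetric matrix $\mathbf h$, the nonbacktracking matrix is indexed by ordered pairs and has entries $\mathcal B_{(a,b),(a',b')}=h_{a'b'}1\{b=a',\,a\ne b'\}$. We take
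$$\mathbf h=\begin{pmatrix}0&\mathbf A^\circ\\ \mathbf A^{\circ\prime}&0\end{pmatrix}$$
and claim that $\mathbb P(\rho(\mathcal B)^2\ge\theta)$ is negligible, where $\rho$ is the spectral radius. The walk count follows Benaych-Georges, Bordenave and Knowles (2020) and Dumitriu and Zhu (2024). The symmetry of $\xi$ lets us apply it to the pruned matrix.

Let $\ell=\lceil R\log n\rceil$ with $R$ fixed, and let $y=n/p$. The number $\rho(\mathcal B)^{2\ell}$ is at most the sum of the squared entries of $\mathcal B^\ell$. This sum expands into products of entries along closed walks $i_0,\dots,i_{2\ell}=i_0$ with $i_{t-1}\ne i_{t+1}$ for $0<t<2\ell$, $t\ne\ell$. Each walk occurs at most $n+p$ times.

Condition on all $|Z_{ij}|$ and average over the signs. Only walks that use every edge an even number of times remain, and their weights are nonnegative. We may therefore enlarge the sum to all such walks in the complete bipartite graph, weighted by the entries of $\mathbf A$.

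Consider a walk whose graph has $k$ edges, $k_1$ rows and $k_2$ columns. Put $g=k-k_1-k_2+1\ge0$ and $x=2\ell-2k\ge0$. All vertices except $i_0$ and $i_\ell$ have degree at least two. Hence $k\ge2k_1-2$, that is, $k_2\ge k/2-g$. The walks obtained from this one by relabelling rows and columns have total expected weight at most
$$p^{k_1}n^{k_2}p^{-k}(C_0/d)^{x/2}\le p\,y^{\ell/2}n^{-g}\delta^x,\qquad\delta:=(C_0/d)^{1/2}y^{-1/4}\to0.$$

Next we count walks up to relabelling. Mark $i_0$, $i_\ell$ and all vertices of degree at least three. Since $\sum(\deg-2)=2g-2$, at most $2g+2$ vertices are marked. They cut the graph into $r\le\min(3g+1,\ell)$ paths, possibly closed. The walk always traverses such a path completely, and it traverses each one at least twice. So it consists of at most $2r+x$ traversals.

The walk is determined by the side containing $i_0$, the endpoints and lengths of the paths, and the sequence of directed traversals. There are at most $r+1\le2\ell$ marked vertices. For given $g$ and $x$, the number of possibilities is therefore at most
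$$\sum_{r\le\min(3g+1,\ell)}2\,(4\ell^3)^r\cdot2\,(2r)^{2r+x}\le8\,(16\ell^5)^{3g+1}(6g+2)^x .$$
For large $n$, uniformly in $g$ and $x\le2\ell$,
$$(16\ell^5)^3\le n^{1/2},\qquad((6g+2)\delta)^x\le e^{2\ell(6g+2)\delta}\le n^{(g+1)/4}.$$
Summing over $x$ and $g$ gives $\mathbb E\rho(\mathcal B)^{2\ell}\le n^3y^{\ell/2}$. Thus $\mathbb P(\rho(\mathcal B)^2\ge\theta)\le n^3(\sqrt y/\theta)^\ell$. The claim follows because $\lim\sqrt y<\theta$ and $R$ is arbitrary.

**Step 2: a spectral gap.** We show that $\rho(\mathcal B)^2<\theta$ implies, for a constant $\gamma>0$,
$$\|\mathbf A^\circ\mathbf z\|^2\ge\gamma\|\mathbf z\|^2\quad\text{for all }\mathbf z\in\mathbb R^G.\tag{4.2}$$

We use the weighted Ihara–Bass formula [Benaych-Georges, Bordenave and Knowles (2020), Lemma 4.1]. Suppose that $\lambda^2\ne h_{ab}^2$ for all $a,b$. Then $\lambda$ is an eigenvalue of $\mathcal B$ if and only if the matrix with entries
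$$1\{a=b\}\Big(1+\sum_{b'}\frac{h_{ab'}^2}{\lambda^2-h_{ab'}^2}\Big)-\frac{\lambda h_{ab}}{\lambda^2-h_{ab}^2}$$
is singular. As in Dumitriu and Zhu (2024), take $\lambda=\mathrm i\sqrt t$ with $t\ge\theta$. Then
$$\begin{pmatrix}\mathbf D_1&\mathrm i\mathbf A_t\\ \mathrm i\mathbf A_t'&\mathbf D_2\end{pmatrix}$$
is nonsingular. Here $\mathbf A_t$ has entries $\sqrt tA^\circ_{ij}/(t+(A^\circ_{ij})^2)$, and the diagonal matrices $\mathbf D_1,\mathbf D_2$ have entries $1-\sum_bh_{ab}^2/(t+h_{ab}^2)$.

Since the rows are light, $\mathbf D_1\ge\gamma_1\mathbf I$ with $\gamma_1=1-(c^{-1}+\varepsilon)/\theta>0$. The Schur complement $\mathbf D_2+\mathbf A_t'\mathbf D_1^{-1}\mathbf A_t$ is thus real, symmetric and nonsingular for all $t\ge\theta$. It tends to $\mathbf I$ as $t\to\infty$, so it is positive definite at $t=\theta$. At that point
$$-(\mathbf D_2)_{jj}\ge\frac{q_j}{1-2\varepsilon}-\frac{q_j}{1-\varepsilon}\ge\varepsilon q_j,$$
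and consequently $\|\mathbf A_\theta\mathbf z\|^2\ge\gamma_1\varepsilon\sum_jq_jz_j^2$.

The entries of $\mathbf A^\circ-\sqrt\theta\mathbf A_\theta$ are bounded in modulus by $|A^\circ_{ij}|^3/\theta$. The Cauchy–Schwarz inequality in each row gives
$$\|(\mathbf A^\circ-\sqrt\theta\mathbf A_\theta)\mathbf z\|^2\le\frac{C_0}{d\theta^2}\sum_jq_jz_j^2 .$$
As $d\to\infty$ and $q_j\ge1-\varepsilon$, this proves (4.2).

**Step 3: the removed columns.** Call a set $K$ of $k$ columns *weak* if the sum of $A_{ij}^2$, over $j\in K$ and over the light rows with exactly one neighbour in $K$, is less than $(1-\varepsilon)k$. The first $k$ columns added to $J$ form a weak set, and so does every connected component of $J$. Indeed, in both cases a light row whose only neighbour in $K$ is $j$ was included in the sum (4.1) when $j$ was added.

Let $k_0=\lfloor\varepsilon p/(4d)\rfloor$. Fix $K$ with $k\le k_0$, and discard any given set of at most $k$ rows. The contributions of the other rows to the sum above are independent and lie in $[0,C_0/d]$. Given a nonzero entry in $K$, the probability that its row is light and has no second neighbour in $K$ is at least $1-kd/p-o(1)$, by Chebyshev's inequality. The expected sum is therefore at least $(1-\varepsilon/2)k$. Chernoff's bound yields a constant $\alpha>0$ with
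$$\mathbb P(K\text{ is weak}\mid\text{the discarded rows})\le e^{-4\alpha dk}.\tag{4.3}$$
In particular,
$$\mathbb P(|J|\ge k_0)\le\binom n{k_0}e^{-4\alpha dk_0}\le(Cde^{-4\alpha d})^{k_0},$$
which is exponentially small in $n$. Let $\mathcal G$ be the event that (4.2) holds and $|J|<k_0$. Then $\mathbb P(\mathcal G^c)$ is negligible.

A connected set of $k$ columns is spanned by a tree in the bipartite graph with $r<k$ rows and $k+r-1$ edges. The complete bipartite graph on $k+r$ vertices has $k^{r-1}r^{k-1}$ spanning trees. So for $k\ge2$ the expected number of such trees is
$$\sum_{r=1}^{k-1}\binom nk\binom prk^{r-1}r^{k-1}\Big(\frac dp\Big)^{k+r-1}\le n\,d^{2k}\,\frac{k^k}{k!}\sum_r\frac{k^r}{r!}\le n(ed)^{2k}.\tag{4.4}$$
For $k=1$ the same bound holds for the trivial trees.

Put $\Pi_K=\prod_{j\in K}(1+L^2\deg j)$. For fixed $m$ we have $(1+L^2x)^{4m}\le C(1+\alpha)^x$ for all $x\ge0$. Given that a particular tree spanning $K$ is present, $\sum_{j\in K}\deg j$ is stochastically at most $2k+\operatorname{Bin}(kp,d/p)$. Hence
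$$\mathbb E[\Pi_K^{4m}\mid\text{tree}]\le C^ke^{\alpha dk}.$$
Apply (4.3), discarding the rows of the tree, and then the Cauchy–Schwarz inequality. This gives $\mathbb E[\Pi_K^{2m}1\{K\text{ weak}\}\mid\text{tree}]\le C^ke^{-\alpha dk}$. By (4.4), with $K$ running over the components of $J$,
$$\mathbb E\Big[\sum_K\Pi_K^{2m};\mathcal G\Big]\le n\sum_{k\ge1}(Cd^2e^{-\alpha d})^k\le Cnd^2e^{-\alpha d}.\tag{4.5}$$

**Step 4: proof of (i).** We work on $\mathcal G$. For $\mathbf z\in\mathbb R^n$, let $\mathbf z_K$ be the vector obtained by setting the coordinates outside $K$ to zero. Rows outside $\Gamma(J)$ vanish on $J$, so (4.2) gives
$$\sum_{i\notin\Gamma(J)}(\mathbf Z\mathbf z)_i^2\ge\gamma d\|\mathbf z_G\|^2.\tag{4.6}$$

Put $\omega_i=\sum_{j\sim i}\deg j$, which is at least one for $i\in\Gamma(J)$. By the Cauchy–Schwarz inequality,
$$(\mathbf Z\mathbf z_G)_i^2\le L^2\omega_i\sum_{j\in G,\,j\sim i}\frac{z_j^2}{\deg j}.$$
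Once $\gamma d\ge L^2$, it follows that
$$\sum_{i\in\Gamma(J)}\frac{(\mathbf Z\mathbf z_J)_i^2}{\omega_i}\le2\sum_{i\in\Gamma(J)}(\mathbf Z\mathbf z)_i^2+2L^2\|\mathbf z_G\|^2\le2\|\mathbf Z\mathbf z\|^2 .$$
The sets $\Gamma(K)$ of different components are disjoint. Let $\omega_K=\max_{i\in\Gamma(K)}\omega_i$, with $\omega_K=1$ if $\Gamma(K)$ is empty. Adding (4.6), we obtain
$$3\|\mathbf Z\mathbf z\|^2\ge\gamma d\|\mathbf z_G\|^2+\sum_K\omega_K^{-1}\|\mathbf Z\mathbf z_K\|^2.\tag{4.7}$$
If the right side vanishes, then $\mathbf Z\mathbf z=0$. So the two quadratic forms in (4.7) have the same kernel, and the min–max principle compares their *nonzero* eigenvalues.

Let $\mathbf V_K$ be the Gram matrix of the columns of $\mathbf Z$ in $K$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and hence a positive integer. By Hadamard's inequality,
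$$\operatorname{tr}\mathbf V_K^+\le\det(\mathbf I+\mathbf V_K^+)\le\det(\mathbf I+\mathbf V_K)\le\Pi_K .$$
Also $\mathbf W\ge\mathbf Z'\mathbf Z/(Cd)$, and these two matrices have the same kernel. Therefore (4.7) gives
$$T_m\le C\Big(n+d^m\sum_K\omega_K^m\Pi_K^m\Big)\quad\text{on }\mathcal G.$$

Conditioning on row $i$ and using Minkowski's inequality and binomial moment bounds, we get $\mathbb E\omega_i^{2m}\le Cd^{4m}$. Thus $\mathbb E\sum_K\omega_K^{2m}\le n+\sum_i\mathbb E\omega_i^{2m}\le Cnd^{4m}$. By (4.5) and the Cauchy–Schwarz inequality,
$$\mathbb E[T_m;\mathcal G]\le Cn\big(1+d^{3m+1}e^{-\alpha d/2}\big)\le Cn .$$
This holds for every $m$. Part (i) now follows from
$$\mathbb P(\Omega^c)\le\mathbb P(\mathcal G^c)+n^{-m}\mathbb E[T_m;\mathcal G],\qquad\mathbb E[T_m;\Omega]\le\mathbb E[T_m;\mathcal G]+n^{m+1}\mathbb P(\mathcal G^c).$$

**Step 5: proof of (ii).** Call a set $K$ of columns *closed* if it is connected, $2\le|K|\le k_0$, and no row has exactly one neighbour in $K$.

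On $\mathcal G$, (4.2) shows that every kernel vector of $\mathbf Z$ is supported in $J$. A nonzero column in the span of the others belongs to a minimal dependent set. Such a set is connected, has at least two elements, lies in $J$, and cannot meet a row exactly once. It is therefore closed.

Given a tree spanning a set of $k\le k_0$ columns, the probability that none of the remaining rows has exactly one neighbour in the set is at most
$$\Big(1-\frac{kd}p\Big(1-\frac dp\Big)^{k-1}\Big)^{p-k}\le e^{-3kd/4}.$$
By (4.4), the expected number of columns that belong to a closed set is at most
$$n\sum_{k\ge2}k\,(e^2d^2e^{-3d/4})^k\le Cnd^4e^{-3d/2}.\tag{4.8}$$
Since the columns are exchangeable and $\mathbf\Sigma$ is invertible, (ii) follows. $\square$

### 4.2 Proof of Lemma 3.2

Fix $s>0$ and put
$$\mathbf R=(\mathbf S+s\mathbf I)^{-1},\quad\mathbf R_1=(\mathbf S_{(1)}+s\mathbf I)^{-1},\quad\beta=\frac1{1+\mathbf y_1'\mathbf R_1\mathbf y_1/n},\quad\bar\beta=sv(s),\quad\bar{\mathbf R}=(\bar\beta\mathbf\Sigma+s\mathbf I)^{-1}.$$
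Then $\mathbf R=\mathbf R_1-\beta\mathbf R_1\mathbf y_1\mathbf y_1'\mathbf R_1/n$. All estimates below are uniform over nonrandom vectors $\mathbf u$ of bounded norm.

We have $\mathbb E|\mathbf u'(\mathbf R-\mathbf R_1)\mathbf u|^2\le C\nu_n/n^2$. By the Efron–Stein inequality, $\mathbf u'\mathbf R\mathbf u$ has variance $O(1/d)$, and hence so do $\mathbf u'\mathbf R_1\mathbf u$ and $n^{-1}\operatorname{tr}\mathbf\Sigma\mathbf R_1$. With (2.1), this gives $\operatorname{Var}\beta\to0$. By the first equality in (3.3), valid for all $s>0$,
$$\mathbb E\beta=\frac sn\mathbb E\operatorname{tr}(\mathbf W+s\mathbf I)^{-1}\to\bar\beta.$$
So $\beta\to\bar\beta$ in $L^2$.

The resolvent identity, exchangeability and $\mathbf R\mathbf y_1=\beta\mathbf R_1\mathbf y_1$ yield
$$\mathbb E\,\mathbf u'(\bar{\mathbf R}-\mathbf R)\mathbf u=\mathbb E\Big[(\beta-\bar\beta)\sum_{i,l}f_ig_lx_ix_l\Big]+O(1/n).$$
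Here $\mathbf f=\mathbf\Sigma^{1/2}\mathbf R_1\mathbf u$ and $\mathbf g=\mathbf\Sigma^{1/2}\bar{\mathbf R}\mathbf u$ have bounded norms and are independent of the first column $\mathbf x$ of $\mathbf X$. The sum over $i\ne l$ has bounded second moment and contributes $o(1)$.

For the diagonal terms, note that $\beta$ is a Lipschitz function of $\mathbf x$ with constant $C/\sqrt n$. Setting $x_i=0$ changes it by at most $C/\sqrt d$ and makes it independent of $x_i$. Therefore
$$\sum_i\mathbb E\big[|f_ig_i|\,x_i^2\,|\beta-\bar\beta|\big]\le\sum_i\mathbb E\big[|f_ig_i|\,(|\beta-\bar\beta|+C/\sqrt d)\big]=o(1).$$
Taking for $\mathbf u$ the columns of $\mathbf\Sigma^{1/2}$, we conclude that
$$\max_i\mathbb E\big|s(\mathbf\Sigma^{1/2}\mathbf R_1\mathbf\Sigma^{1/2})_{ii}-\kappa_i(s)\big|^2\to0.\tag{4.9}$$

It remains to pass to Taylor coefficients. For a random vector $(\phi_i)$ write $\|\phi\|_*^2=\mathbb E[n^{-1}\sum_i\phi_i^2;\Omega_{(1)}]$, and let $\phi^{(k)}_i=(\mathbf B_k)_{ii}-\kappa_{ik}$. Since $s\mathbf R_1=\mathbf Q+s\mathbf S_{(1)}^+(\mathbf I+s\mathbf S_{(1)}^+)^{-1}$, we have for every $r$
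$$\Big|s(\mathbf\Sigma^{1/2}\mathbf R_1\mathbf\Sigma^{1/2})_{ii}-\sum_{k\le r}s^k(\mathbf B_k)_{ii}\Big|\le s^{r+1}|(\mathbf B_{r+1})_{ii}| .$$
By (3.2), (4.9) and the uniform analyticity of the $\kappa_i$,
$$\limsup_n\Big\|\sum_{k\le r}s^k\phi^{(k)}\Big\|_*\le Cs^{r+1}$$
for all small $s>0$, with $C$ independent of $s$. Use this at $s,2s,\dots,(r+1)s$ and invert the Vandermonde matrix. This gives $\limsup_n\|\phi^{(k)}\|_*\le Cs^{r+1-k}$ for $k\le r$. Letting $s\to0$ proves the lemma. $\square$

### 4.3 Proof of Remark 1(b)

The bound on $\mathbb P(\mathcal G^c)$ and Step 5 of Section 4.1 use only that $\xi$ is symmetric, bounded and almost surely nonzero. Let $\mathcal J$ be the set of columns that have exactly one nonzero entry and belong to no closed set. By (4.8), $|\mathcal J|=nde^{-d}(1+o_P(1))$.

The set $\mathcal J$ depends only on the positions of the nonzero entries. So, with probability tending to one, the entry of some $j\in\mathcal J$ has modulus at most $e^d/n$. On $\mathcal G$ this column is not in the span of the others, and (3.3) gives
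$$\lambda_1(\mathbf S^+)\ge(\mathbf W^+)_{jj}\ge1/W_{jj}\ge d\,(ne^{-d})^2/C\ge n^{2(1-b)} .$$
Since $2m(1-b)>1$, it follows that $T_m/n\to\infty$ in probability. $\square$
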